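\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbv}{\mathbf{v}}
\newcommand{\bbn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Spatially invariant systems and moving subtori]
{Geometric characterization of H\"older observability and of
controllability at polynomial cost for spatially invariant systems}
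\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{systems of linear partial differential equations with constant
coefficients, behaviours, spatially periodic solutions, observability,
approximate and exact controllability, geometric control condition}

\begin{abstract}
For an arbitrary linear system of partial differential equations with
constant coefficients, we characterize the open subsets of space-time
from which the spatially periodic solutions can be recovered with H\"older
stability. The system must be autonomous, and the set must meet each
member of a family of moving subtori determined by the symbol. For
evolution systems that are well posed in $L^2$ and have an input in every
equation, the same condition characterizes approximate controllability at
polynomial cost, by inputs supported in a compact part of the set. If the
system is also reversible, it characterizes exact controllability. We also
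determine when fast null controls for such evolution systems cost at most
$\exp(CT^{-\beta})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$ be a polynomial
matrix. We study those solutions of
\begin{equation}\label{system}
M\left(\frac{\partial}{\partial x_1},\dots,\frac{\partial}{\partial x_d},
\frac{\partial}{\partial t}\right)w=0
\end{equation}
that have $d$ independent spatial periods. In the language of Willems
\cite{PolWil}, they form the behaviour of a spatially invariant system. A
linear change of the space variables only changes $M$, so we let $x$ range
over $\mT^d=\mR^d/2\pi\mZ^d$.

Sasane \cite{Sas1,Sas2} asked how the control theoretic properties of such
a behaviour can be read off from $M$. Autonomy is characterized in
\cite{Sas1}. In \cite{Sas2} it is stated that approximate and exact
controllability are both equivalent to a rank condition at each spatial
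frequency. (We shall not use that statement.) In those papers the inputs
act on the whole torus, so each frequency obeys its own ordinary
differential equation.

When the actuators or sensors occupy only an open subset, the frequencies
are coupled, and the known answers depend on the type of the equation. The
wave equation requires the set to meet every light ray \cite{RT,BLR,BG}.
Any nonempty open set will do for the Schr\"odinger equation
\cite{Jaf,Kom} and for the heat equation \cite{LR}, for quite different
reasons.

This article gives a single necessary and sufficient condition that
applies to every matrix $M$ and every open set. The light rays are
replaced by moving subtori, which may have any dimension. The property
characterized is H\"older stable observability (Theorem~\ref{main}). Its
consequences for controllability are Theorems~\ref{control} and
\ref{fast}.

\subsection{The spectrum and its fronts}

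\begin{notation}[$\Lambda_k$, $\Gamma^\perp$]
For $k\in\mZ^d$ put
$$
\Lambda_k=\Lambda_k(M):=\{\tau\in\mC:\ \rank M(ik,i\tau)<n\}.
$$
We call $M$ {\em autonomous} if every $\Lambda_k$ is finite. This is the
condition in \cite[Theorem~1.3]{Sas1}. A subgroup $\Gamma\subset\mZ^d$ is
{\em primitive} if it contains all the integer points of its real span. In
that case
$$
\Gamma^\perp:=\{x\in\mT^d:\ e^{ih\cdot x}=1\text{ for all }h\in\Gamma\}
$$
is a subtorus, whose codimension is the rank of $\Gamma$.
\end{notation}

\begin{definition}[Flat; Front]
Let $\Gamma\subset\mZ^d$ be primitive and $\bbv\in\mR^d$. The pair
$(\Gamma,\bbv)$ is a {\em flat} of $M$ if there are $k_j\in\mZ^d$,
$\sigma_j\in\mR$ and $r_j\to\infty$ such that
\begin{equation}\label{flat}
\max_{h\in\Gamma,\ |h|\le r_j}
\dist\big(\sigma_j-\bbv\cdot h,\ \Lambda_{k_j+h}\big)=o(r_j).
\end{equation}
The {\em fronts} of this flat are the moving subtori
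$$
\{(x,t)\in\mT^d\times\mR:\ x\in x_0+t\bbv+\Gamma^\perp\},
\qquad x_0\in\mT^d.
$$
A front of $M$ is a front of one of its flats.
\end{definition}

So a flat records that the dispersion relation is nearly real and affine
on large pieces of cosets of $\Gamma$. If $\Gamma=\mZ^d$, the fronts are
lines. If $\Gamma=0$, the only front is $\mT^d\times\mR$. The definition
does not depend on the choice of the norm $|h|$.

\subsection{H\"older observability}

For $K\subset\mT^d\times\mR$ we write $\|w\|_K$ for the norm in $L^2(K)$.
For an interval $J$ we abbreviate $\|w\|_{\mT^d\times J}$ to $\|w\|_J$.

\begin{definition}[Behaviour; H\"older observability]
Let $I$ be a bounded open interval, and let $\mathfrak B_I(M)$ be the space
of solutions of \eqref{system} in $(L^2(\mT^d\times I))^n$. It is
{\em H\"older observable} from an open set $\Omega\subset\mT^d\times I$ if
there is a compact $K\subset\Omega$ with the following property. For every
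compact interval $J\subset I$ there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{holder}
\|w\|_J\le C\,\|w\|_K^{\theta}\,\|w\|_I^{1-\theta}
\qquad\text{for all }w\in\mathfrak B_I(M).
\end{equation}
\end{definition}

The central result is as follows.

\begin{theorem}\label{main}
Let $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$, let $I$ be a bounded
open interval, and let $\Omega\subset\mT^d\times I$ be open and nonempty.
Then the following are equivalent:
\begin{enumerate}
\item $\mathfrak B_I(M)$ is H\"older observable from $\Omega$.
\item $M$ is autonomous, and every front of $M$ meets $\Omega$.
\end{enumerate}
\end{theorem}

The system may be overdetermined or ill posed, and its characteristic
roots may be complex and of variable multiplicity. No Diophantine
condition is placed on the coefficients or the periods.

\subsection{Approximate and exact controllability}

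Let $A\in(\mC[\xi_1,\dots,\xi_d])^{n\times n}$, let $B$ be a constant
matrix with $n$ rows, and consider
\begin{equation}\label{evolution}
\frac{\partial w}{\partial t}
=A\Big(\frac{\partial}{\partial x}\Big)w+Bu,
\qquad w(0)\in(L^2(\mT^d))^n .
\end{equation}
This system is {\em well posed} if $e^{tA(ik)}$ is bounded uniformly in
$k\in\mZ^d$ and $0\le t\le1$. It is {\em reversible} if the same holds for
$|t|\le1$. Its sets $\Lambda_k$ and its fronts are those of
$\tau I_n-A(\xi)$. Thus $i\Lambda_k$ is the set of eigenvalues of $A(ik)$.

By linearity, steering one free trajectory towards another amounts to
steering their difference towards $0$.

\begin{definition}[Controllability from an open set]
Let $\Omega\subset\mT^d\times(0,T)$ be open. In each item below, we require
that there be one compact set $K\subset\Omega$ which supports all the
inputs $u\in L^2$. The system \eqref{evolution} is
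\begin{enumerate}
\item {\em approximately controllable} from $\Omega$ if for all $w(0)$ and
$\epsilon\in(0,1)$, some input achieves $\|w(T)\|\le\epsilon\|w(0)\|$;
\item approximately controllable {\em at polynomial cost} if this can be
done with $\|u\|\le C\epsilon^{-\kappa}\|w(0)\|$, for some constants
$C,\kappa$;
\item {\em exactly controllable} from $\Omega$ if $w(0)$ and $w(T)$ can both
be prescribed in $(L^2(\mT^d))^n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{control}
Let \eqref{evolution} be well posed, and let
$\Omega\subset\mT^d\times(0,T)$ be open and nonempty. Then the following
are equivalent:
\begin{enumerate}
\item The system is approximately controllable at polynomial cost from
$\Omega$.
\item It is so from $\mT^d\times(0,T)$, and every front meets $\Omega$.
\end{enumerate}
The first requirement in {\em(2)} is automatic if $B=I_n$. If the system
is reversible, then {\em(1)} and {\em(2)} are also equivalent to:
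\begin{enumerate}
\item[(3)] The system is exactly controllable from $\Omega$.
\end{enumerate}
\end{theorem}

In particular, take a reversible system with $B=I_n$. The infimum of the
times $T$ for which it is exactly controllable from $\omega\times(0,T)$ is
the supremum of the lengths of time for which a front can avoid $\omega$.

For a single equation with rational coefficients the test is algebraic,
and the bound on the cost comes for free. This gives a localized
counterpart of the equivalences in \cite{Sas2}.

\begin{corollary}\label{rational}
Let $n=1$, $B=1$ and $A(ik)=iQ(k)$, where the polynomial $Q$ has
coefficients in $\mathbb Q+i\mathbb Q$ and $\im Q$ is bounded below on
$\mZ^d$. For a nonempty open $\Omega\subset\mT^d\times(0,T)$, the following
are equivalent:
\begin{enumerate}
\item The equation is approximately controllable from $\Omega$.
\item It is so at polynomial cost.
\item Whenever $k\in\mZ^d$, $\bbv\in\mR^d$ and a primitive $\Gamma$ satisfy
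$$
Q(k+h)=Q(k)-\bbv\cdot h\qquad\text{for all }h\in\Gamma,
$$
each of the sets $\{x\in x_0+t\bbv+\Gamma^\perp\}$ meets $\Omega$.
\end{enumerate}
If $Q$ is real, they are also equivalent to exact controllability from
$\Omega$.
\end{corollary}

Our proof is uniform over families of systems. Applied to the rescalings
of one system in time, it also decides the cost of fast null controls.

\begin{theorem}\label{fast}
Let \eqref{evolution} be well posed with $B=I_n$, let $\omega\subset\mT^d$
be open and nonempty, and let $\beta>0$. Then the following are
equivalent:
\begin{enumerate}
\item There are a compact $\omega_0\subset\omega$ and $C>0$ such that, for
all $T\in(0,1]$, every $w(0)$ can be steered to $w(T)=0$ by an input
supported in $\omega_0\times[0,T]$ with
$\|u\|\le\exp(CT^{-\beta})\|w(0)\|$.
\item For each primitive $\Gamma$ such that some translate of
$\Gamma^\perp$ misses $\omega$, there are $c,r_0>0$ with
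\begin{equation}\label{spread}
\max_{h\in\Gamma,\ |h|\le r}\dist(\sigma,\Lambda_{k+h})\ge c\,r^{1+1/\beta}
\qquad(k\in\mZ^d,\ \sigma\in\mR,\ r\ge r_0).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Examples}

In (b)--(d) we take $n=1$, $B=1$ and $A(ik)=iQ(k)$.

\smallskip
\noindent(a) For the wave equation, $\Lambda_k=\{\pm|k|\}$. The lines of
unit speed are fronts, and every front contains one. So
Theorem~\ref{main} gives the classical geometric control condition.

\smallskip
\noindent(b) Let $d=2$ and $Q=(k_1+\frac12)(k_2+\frac12)$. The nontrivial
fronts are the circles $\{x_1=a+vt\}$ and $\{x_2=a+vt\}$ with
$v\in\frac12+\mZ$. If $\omega$ is an open disc of radius $\varrho<\pi$,
this hyperbolic Schr\"odinger equation is exactly controllable from
$\omega\times(0,T)$ if and only if $T>4(\pi-\varrho)$.

\smallskip
\noindent(c) For $\partial_tw+\partial_{x_1}w-\partial_{x_2}^2w=u$ on
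$\mT^2$, the nontrivial fronts are $\{x_1=a+t\}$. With the same disc,
approximate controllability holds, and then at polynomial cost, if and
only if $T>2(\pi-\varrho)$.

\smallskip
\noindent(d) Let the equation be well posed, and let $Q$ have degree
$s\ge2$. Suppose that its leading form $Q_s$, which need not be definite,
has no zero in $\mZ^d\setminus\{0\}$. The $s$th difference of $Q$ with step
$h$ is $s!\,Q_s(h)$. Hence Theorem~\ref{fast} applies to every nonempty
open $\omega$, with $\beta=1/(s-1)$.

\subsection{Earlier work}

On tori, Anantharaman and Maci\`a \cite{AM} analysed the Schr\"odinger flow
through the primitive subgroups of $\mZ^d$. With Fermanian-Kammerer
\cite{AFM} they proved semiclassical observability for real scalar symbols
where the Hessian is definite, and gave examples of concentration on
subtori where it is not. Reduction of the dimension along rational
directions goes back to Connes \cite{Con}, and is central in \cite{AM} and
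\cite{BZ}. Sufficient conditions for classes of dispersive equations on
$\mT^2$ are given in \cite{VP}, quantitative bounds for the Schr\"odinger
equation in \cite{LY}, and the minimal time for parabolic-transport
systems on the circle in \cite{BKL}. Several of these works allow
potentials or rough sets, which we do not. We know of no earlier criterion
for general systems.

The distinction between H\"older and weaker stability is due to John
\cite{Joh}. Flats are lattice analogues of H\"ormander's localizations at
infinity. Our combination of Ehrenpreis cutoffs with harmonic measure is
in the spirit of his work on singularities in $\mR^n$
\cite[Sections~10.2 and 11.3]{Hor}. The iteration in time that proves
Theorem~\ref{fast} is that of \cite{LR,Mil,PW}.

We do not characterize approximate controllability without a bound on the
cost, except in Corollary~\ref{rational}. Nor do we characterize null
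controllability in one given time for irreversible systems.

\section{Proof of Theorem~\ref{main}}

We first describe the idea of the sufficiency proof. Suppose that $w$ has
size $1$ and is exponentially small on $K$. Its frequencies lie in the
zero set of a polynomial $p$. In a large ball on which $p$ looks linear,
they lie in a thin slab. The corresponding part of $w$ is then analytic,
with good bounds, in the direction $\nu$ normal to the slab, and smallness
spreads along the lines parallel to $\nu$. If $\nu$ is a spatial direction,
these lines fill out subtori, and we can lower $d$. If it is not, the lines
are fronts, and so they all meet $\Omega$. Balls on which $p$ looks like a
form of degree $j+1$ are treated in the same way after those of degree at
most $j$. By then the coefficients outside a slab are known to be
exponentially small, and this is enough.

\subsection{Preliminaries}

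A {\em family} is a set $\calF$ of pairs $(M,N)$, where $N\ge1$, and the
matrices $M$ are autonomous, of one size and of bounded total degree. We
call $(\Gamma,\bbv)$ a flat of $\calF$ if \eqref{flat} holds with
$\Lambda_{k_j+h}(M_j)$, for some $(M_j,N_j)\in\calF$ with
$r_j/N_j\to\infty$. Fronts are defined as before. A single matrix is the
family $\{(M,1)\}$. We allow $d=0$.

Positive constants $C,c$ may change from line to line. They never depend
on the member of $\calF$ or on the solution. We write $y=(x,t)$,
$z=(\xi,\tau)$, $\bbn=(0,\dots,0,1)$ and $w=\sum_kw_k(t)e^{ik\cdot x}$.

\begin{lemma}\label{algebra}
There is an integer $D\ge1$, depending only on $n$ and the degree bound,
such that the following hold for every autonomous $M$.
\begin{enumerate}
\item For each $k$ there is a monic polynomial $\chi_k$, of degree at most
$D$ and with zero set $\Lambda_k$, such that $\chi_k(-i\,d/dt)w_k=0$ for
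all solutions $w$.
\item There are nonzero polynomials $g(\xi,\tau)$ and $q(\xi)$ such that
$p:=gq$ has degree at most $D$ and
$$
\{g=0\}\subset\{z\in\mC^{d+1}:\ \rank M(iz)<n\}\subset\{p=0\}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
By Cramer's rule, every $n\times n$ minor of $M(ik,i\tau)$ annihilates
$w_k$. Let $\chi_k$ be their greatest common divisor.

Let $g$ be the greatest common divisor of the $n\times n$ minors of
$M(iz)$, and divide these minors by $g$. Let $f_1$ be a nonzero quotient.
If it does not involve $\tau$, take $q=f_1$. Otherwise, choose a linear
combination $f_2$ of the quotients that is divisible by no irreducible
factor of $f_1$, and let $q$ be the resultant of $f_1$ and $f_2$ in $\tau$.
\end{proof}

Call a solution {\em finite} if only finitely many $w_k$ are nonzero. Such
a solution extends to an entire function. Join two points of $\Lambda_k$ if
their distance is less than $1$, and call the connected components
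{\em clusters}. Let $Z$ consist of the points $(k,\tau)$, where $\tau$ is
the lexicographically first element of a cluster of $\Lambda_k$. There are
at most $D$ such points for each $k$.

Let $\calE$ be the set of functions $b:\mR\to\mC^n$ with
$\chi(-i\,d/dt)b=0$ for some monic $\chi$ of degree at most $D$ whose roots
have modulus at most $D$. Put $[b]=\max_{0\le l<D}|b^{(l)}(0)|$. Grouping
the exponents by clusters, we write each finite solution as
\begin{equation}\label{expansion}
w(y)=\sum_{z\in Z}b_z(t)e^{iz\cdot y},\qquad b_z\in\calE .
\end{equation}
Each term is itself a solution, because it is obtained from
$w_ke^{ik\cdot x}$ by applying a polynomial in $d/dt$. For
$z=(k,\tau)\in Z$ set
$$
a_z=a_z[w]:=[b_z],\qquad a_z(t):=a_z\,e^{-t\im\tau}.
$$

\begin{lemma}\label{cluster}
{\em(1)} Each $b\in\calE$ can be written as
$b(t)=\int e^{i\sigma t}\,d\mu(\sigma)$, where $\mu$ is a vector measure on
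the circle $|\sigma|=D+1$ of mass at most $C[b]$.

{\em(2)} Let $J',J$ be compact intervals with $J'$ in the interior of $J$.
For all finite solutions with $\|w\|_J\le1$, all $z\in Z$ and all $t\in J'$,
$$
a_z(t)\le Ce^{-c|\im z|}\qquad\text{and}\qquad a_z(t)\le C\,a_z^{\,c}.
$$
\end{lemma}

\begin{proof}
(1) By the Laplace transform, $b(t)=\oint e^{i\sigma t}
R(\sigma)\chi(\sigma)^{-1}d\sigma$, where $R$ is a polynomial of degree less
than $D$ with coefficients $O([b])$. Moreover $|\chi|\ge1$ on the circle.
It follows that $[b(\cdot+t)]$ is comparable to $[b]$ for bounded $t$, and
that $[b-b(\cdot-s)]\le C|s|\,[b]$ for $|s|\le1$.

(2) Let $b$ and $\chi$ be as in the definition of $\calE$. Let $\tilde b$ be
annihilated by a nonzero polynomial $\tilde\chi$ of degree at most $D$, whose
roots are at distance at least $1$ from those of $\chi$. We claim that
$$
[b]\le C_\epsilon\|b+\tilde b\|_{L^2(-\epsilon,\epsilon)}.
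$$
If not, there is a sequence of such data with $[b_l]=1$ and
$b_l+\tilde b_l\to0$, in which $\tilde\chi_l$ has norm $1$. Along a
subsequence, $\chi_l$ and $\tilde\chi_l$ converge to nonzero polynomials,
which are coprime by Hurwitz's theorem. By (1) we may also assume that
$b_l\to b$ in $C^\infty$, so that $[b]=1$. Now
$\tilde\chi_l(-i\,d/dt)b_l=\tilde\chi_l(-i\,d/dt)(b_l+\tilde b_l)\to0$ as
distributions on $(-\epsilon,\epsilon)$. Both limit polynomials therefore
annihilate $b$ there, and so $[b]=0$. This proves the claim.

Apply the claim to $s\mapsto e^{-i\tau(t+s)}w_k(t+s)$. For $t\in J$ it gives
$$
a_z(t)\le C_\epsilon e^{\epsilon|\im\tau|}\|w\|_{[t-\epsilon,t+\epsilon]}.
$$
Since $a_z(t)=e^{-2\epsilon|\im\tau|}\max_\pm a_z(t\pm2\epsilon)$, the first
inequality follows on taking $\epsilon$ small. For the second, write
$a_z(t)=a_z^{\,c}\,a_z(t/(1-c))^{1-c}$ with $c$ small, and use the first on
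an interval slightly larger than $J'$.
\end{proof}

\subsection{Sufficiency}

Throughout this subsection, $\calF$ is a family, and
$\Omega\subset\mT^d\times I$ is a nonempty open set that meets every front
of $\calF$. Translates of fronts are fronts, so we may assume $0\in I$. The
letter $J$, with or without a subscript, denotes a compact subinterval of
$I$ with $0$ in its interior.

\begin{proposition}\label{pointwise}
There are a compact $K\subset\Omega$, an interval $J$ and $C,c>0$ with the
following property. If $(M,N)\in\calF$, $\rho\ge0$, and $w$ is a finite
solution with
\begin{equation}\label{small}
\|w\|_J\le1,\qquad\|w\|_K\le e^{-\rho},
\end{equation}
then $a_z\le e^{CN-c\rho}$ for all $z\in Z$.
\end{proposition}

\begin{proof}
We use induction on $d$. The induction hypothesis is needed only in Case~A
below, which does not occur when $d=0$. Note that $K$ and $J$ may be
enlarged at any point, since this strengthens \eqref{small}.

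For a polynomial $P$, let $|P|$ be its maximum modulus on the unit ball of
$\mC^{d+1}$. Take $p$ from Lemma~\ref{algebra}. For $\zeta\in\mR^{d+1}$,
expand $p(\zeta+\cdot)=\sum_{l=0}^Dp_l$, with $p_l$ homogeneous of degree
$l$, and set
$$
\delta_j(\zeta):=\sup\Big\{s>0:\ \max_{l\le j}|p_l|s^l\ge
\max_{l>j}|p_l|s^l\Big\},\qquad\sup\emptyset:=0 .
$$
The inequality in braces holds for all $0<s<\delta_j$, and
$\delta_0\le\dots\le\delta_D=\infty$. We prove the following by induction on
$j$. The case $j=D$ is the proposition.

\medskip
\noindent$(S_j)$\quad{\em There are $K,J,C,c$ such that \eqref{small} implies}
$$
a_z\le\exp\big(CN-c\min\{\rho,\delta_j(\re z)\}\big)\qquad(z\in Z).
$$

If $0<s<\delta_0(\zeta)$, then $p_0\ne0$ and $|p_l|\le|p_0|s^{-l}$, so $p$
has no zero within distance $s/2$ of $\zeta$. As $p$ vanishes on $Z$, we get
$\delta_0(\re z)\le2|\im z|$. Thus $(S_0)$ follows from
Lemma~\ref{cluster}.

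Now assume $(S_j)$, where $j<D$. Say that $p$ is {\em $\eta$-close to $P$ at
$(\zeta,r)$} if $|\lambda p(\zeta+r\,\cdot)-P|\le\eta$ for some
$\lambda\in\mC$.

\medskip
\noindent{\bf Claim.} {\em For every form $P$ of degree $j+1$ with $|P|=1$,
there are $\eta\in(0,1)$ and $K,J,C,c$ with the following property. Suppose
that \eqref{small} holds, $z_0\in Z$, $0<r\le\rho$, $|\im z_0|\le\eta r$, and
$p$ is $\eta$-close to $P$ at $(\re z_0,r)$. Then $a_{z_0}\le e^{CN-cr}$.}

\medskip
Let us first deduce $(S_{j+1})$. Write $\eta_P$ for the number in the Claim.
Cover the unit sphere of the forms of degree $j+1$ by finitely many balls
with centres $P$ and radii $\eta_P/2$. Choose $K,J,C,c$ that work for all
these centres and for $(S_j)$. Let $\eta$ be the least of the $\eta_P$, and
put $R=2D/\eta$. Given $z\in Z$, put $\zeta=\re z$ and
$$
r=\min\{\rho,\ \delta_{j+1}(\zeta)/R\}.
$$
It suffices to show that $a_z\le e^{CN-cr}$. If $r\le R\delta_j(\zeta)$, this
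follows from $(S_j)$. If $|\im z|>\eta r$, it follows from
Lemma~\ref{cluster}. In the remaining case,
$\delta_j<r/R<Rr\le\delta_{j+1}$. For $\delta_j<s<\delta_{j+1}$, the largest
of the numbers $|p_l|s^l$ is attained at $l=j+1$. Hence
$$
|p_l|r^l\le R^{-1}|p_{j+1}|r^{j+1}\qquad(l\ne j+1).
$$
So $p$ is $\eta/2$-close to $p_{j+1}/|p_{j+1}|$ at $(\zeta,r)$. It is then
$\eta_P$-close to one of the centres $P$, and the Claim applies.

It remains to prove the Claim. Since $a_{z_0}\le C$, we may suppose that
$r\ge C_0N$, with $C_0$ as large as we please. Put $\zeta_0=\re z_0$.

\medskip
\noindent{\bf Step 1: a direction of propagation.}
Let $L$ range over the homogeneous differential operators of order $j$ with
constant complex coefficients. Each $LP$ is a linear form. Let $\mathcal N$
be the set of $\nu\in\mR^{d+1}$ such that, for some $L$,
\begin{equation}\label{normal}
\re\,(LP)(\zeta)=\nu\cdot\zeta\qquad(\zeta\in\mR^{d+1}).
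\end{equation}
It is a nonzero real subspace. Unless the Claim is vacuous for large $r/N$,
we shall find a nonzero $\nu\in\mathcal N$, an interval $J_1$, and a compact
set $K_1\subset(\Omega+\mR\nu)\cap(\mT^d\times I)$ such that, for all finite
solutions $f$, all $z\in Z$ and all $s\ge0$,
\begin{equation}\label{target}
\|f\|_{J_1}\le1,\quad\|f\|_{K_1}\le e^{-s}
\quad\Longrightarrow\quad a_z[f]\le e^{CN-c_1s}.
\end{equation}

{\em Case A: $\mathcal N$ contains a vector $\nu=(\nu',0)\ne0$.}
The closure of $\mR\nu'$ in $\mT^d$ is a nontrivial subtorus, so it contains
a circle subgroup $H$. Since $\Omega$ is open,
$\Omega+H\subset\Omega+\mR\nu$. Choose a basis of $\mZ^d$ in which $H$ is the
$x_d$-circle. The pairs
$$
\big(M(\xi_1,\dots,\xi_{d-1},i\ell,\tau),\,N\big),
\qquad(M,N)\in\calF,\ \ell\in\mZ,
$$
form a family on $\mT^{d-1}$, with the same degree bound. The preimage in
$\mT^d\times\mR$ of any of its fronts is a front of $\calF$. So the
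projection $\Omega'$ of $\Omega$ meets all its fronts. The proposition in
dimension $d-1$ yields a compact $K'\subset\Omega'$ and an interval $J_1$.
Let $K_1=K'\times H\subset\Omega+H$. Taking a Fourier coefficient in $x_d$
increases neither of the two norms in \eqref{target}, and preserves the
corresponding numbers $a_z$. This proves \eqref{target}.

{\em Case B: there is no such vector.}
Then $\mathcal N$ is spanned by some $\nu=(\bbv,1)$. As $L$ may be replaced
by $iL$, every $LP$ is a multiple of $\nu\cdot z$. If $e\perp\nu$, the form
$\partial_eP$ of degree $j$ is therefore killed by every $L$, and so it
vanishes. Thus $P$ is a multiple of $(\tau+\bbv\cdot\xi)^{j+1}$.

Suppose that, for some $\eta$ and $C_0$, no $p$ is $\eta$-close to $P$ at a
point $(\zeta,r)$ with $\zeta\in\mZ^d\times\mR$ and $r\ge C_0N$. Then there is
nothing to prove. Otherwise there is a sequence of members of $\calF$, and of
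such points, along which $r/N\to\infty$ and $\lambda p(\zeta+r\,\cdot)\to P$.
Normalize $g(\zeta+r\,\cdot)$ and $q(\zeta+r\,\cdot)$ to have norm $1$, and
pass to limits along a subsequence. The product of the limits is a nonzero
multiple of $P$. The second limit does not involve $\tau$, so it is constant,
and the first is a multiple of $P$. By Rouch\'e's theorem,
$g(\zeta+r(\xi,\tau))$ has a zero $\tau=-\bbv\cdot\xi+o(1)$, uniformly for
$|\xi|\le1$. By Lemma~\ref{algebra}, $(\mZ^d,\bbv)$ is a flat of $\calF$.

Its fronts are the lines parallel to $\nu$. They all meet $\Omega$, so
$\Omega+\mR\nu=\mT^d\times\mR$. Take any $J_1$, and $K_1=\mT^d\times J_1$.
Then \eqref{target} follows from Lemma~\ref{cluster}.

\medskip
\noindent{\bf Step 2: the choice of $K$ and $J$.}
From here on no constant depends on $\eta$, which is chosen last.

By compactness of $K_1$, there are a compact $K_2\subset\Omega$, an interval
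$J_2\supset J_1$ with $K_2\subset\mT^d\times J_2$, and $\ell_1,\ell_2>0$ with
the following property. For each $y\in K_1$ there are an interval
$S\supset[-\ell_1,\ell_1]$ of length at most $\ell_2$, and a subinterval $S'$
of length $\ell_1$, such that
\begin{equation}\label{segments}
y+S\nu\subset\mT^d\times J_2,\qquad y+S'\nu\subset K_2 .
\end{equation}
Fix $\epsilon\in(0,1)$ so small that $[b-b(\cdot-s)]\le[b]/2$ for $b\in\calE$
and $|s|\le\epsilon$, that $J_3:=J_2+[-\epsilon,\epsilon]\subset I$, and that
the closed $\epsilon$-neighbourhood of $K_2$ lies in $\Omega$. Enlarge the
sets in $(S_j)$ so that $K$ contains this neighbourhood and $J$ contains
$J_3$ in its interior. Put $a_z^*=\max_{t\in J_3}a_z(t)$. By
Lemma~\ref{cluster} and $(S_j)$,
\begin{equation}\label{astar}
a_z^*\le C,\qquad
a_z^*\le\exp\big(CN-c\min\{\rho,\delta_j(\re z)\}\big).
\end{equation}

\medskip
\noindent{\bf Step 3: decay away from a hyperplane.}
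Let $\tilde p=\lambda p(\zeta_0+r\,\cdot)$ satisfy $|\tilde p-P|\le\eta$.
Expand $\tilde p$ about a real point $\zeta$ with $|\zeta|\le1$. All the
homogeneous terms have $|\tilde p_l|\le C$, while by \eqref{normal}
$$
|\tilde p_j|\ge c\,|(L\tilde p)(\zeta)|\ge c\,|\nu\cdot\zeta|-C\eta .
$$
If $s\le|\tilde p_j|/C\le1$, then $|\tilde p_j|s^j\ge|\tilde p_l|s^l$ for all
$l>j$. Hence $\delta_j(\zeta_0+r\zeta)\ge cr|\nu\cdot\zeta|-C\eta r$.

Call $z\in Z$ {\em near} if $|\re z-\zeta_0|\le r$, and {\em far} otherwise.
Since $\rho\ge r$, \eqref{astar} gives a constant $\kappa\in(0,1]$ with
\begin{equation}\label{slab}
a_z^*\le\exp\big(CN+C\eta r-\kappa|\nu\cdot(\re z-\zeta_0)|\big)
\qquad(z\text{ near}).
\end{equation}

\medskip
\noindent{\bf Step 4: localization in frequency.}
Let $\psi$ be a smooth probability density supported in the unit ball of
$\mR^{d+1}$, and let $\psi_s$ be its rescaling to the ball of radius $s$. Let
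$\phi$ be the convolution of $\psi_{\epsilon/2}$ with $l=\lceil c_0r\rceil$
copies of $\psi_{\epsilon/(2l)}$. It is a probability density supported in
the ball of radius $\epsilon$, with $\|\phi\|_{L^2}\le C$. Its transform
$\widehat\phi(z)=\int\phi(y)e^{-iz\cdot y}dy$ is bounded by
$e^{\epsilon|\im z|}$. We have
$|\widehat\psi(z)|\le Ce^{|\im z|}(1+|z|)^{-d-1}$. So if $c_0\in(0,1)$ is
small and $r$ is large, each of the $l$ copies gains a factor $e^{-1}$ when
$|z|\ge r/2$, and
\begin{equation}\label{cutoff}
|\widehat\phi(z)|\le Ce^{\epsilon|\im z|-c_0r}(1+|z|)^{-d-1}
\qquad(|z|\ge r/2).
\end{equation}
Let $\mu_z$ represent $b_z$ as in Lemma~\ref{cluster}. Then
\begin{equation}\label{conv}
\int\phi(y')e^{iz_0\cdot y'}w(y-y')\,dy'=\sum_{z\in Z}f_z(y),
\end{equation}
where
$$
f_z(y)=\int\widehat\phi(z+\sigma\bbn-z_0)\,
e^{i(z+\sigma\bbn)\cdot y}\,d\mu_z(\sigma).
$$
The left side of \eqref{conv} is a finite solution, and the right side is its
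expansion \eqref{expansion}. Let $f$ be the sum of the $f_z$ over the near
points $z$. It is again a finite solution. As $e^{-iz_0\cdot y}f_{z_0}$ is an
average of translates of $b_{z_0}$ by at most $\epsilon$,
\begin{equation}\label{keep}
a_{z_0}[f]\ge a_{z_0}/2 .
\end{equation}

On $K_2$, the left side of \eqref{conv} is at most $Ce^{\eta r-\rho}$, by
\eqref{small} and the Cauchy--Schwarz inequality. For $t\in J_2$ we have
$a_z(t)e^{\epsilon|\im z|}\le a_z^*$. If $z=(k,\tau)$ is far and
$z_0=(k_0,\tau_0)$, then \eqref{astar} and \eqref{cutoff} give
$$
|f_z|\le Ce^{\eta r-c_0r}(1+|k-k_0|)^{-d-1}\quad\text{on }\mT^d\times J_2 .
$$
These bounds are summable over $Z$, and so
\begin{equation}\label{onK2}
|f|\le Ce^{\eta r-c_0r}\quad\text{on }K_2 .
\end{equation}
If $z$ is near, $y\in\mT^d\times J_2$ and $-\kappa\le s\le\kappa$, then by
\eqref{slab}
$$
e^{s\nu\cdot\zeta_0}|f_z(y+is\nu)|
\le Ce^{\eta r}a_z^*\,e^{\kappa|\nu\cdot(\re z-\zeta_0)|}
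\le e^{CN+C\eta r}.
$$
There are at most $Cr^d$ near points. So for $G=r^de^{C_2N+C_2\eta r}$ with
$C_2$ large, we have $|f|\le Ge^{-c_0r}$ on $K_2$ by \eqref{onK2}, and
\begin{equation}\label{strip}
e^{s\nu\cdot\zeta_0}|f(y+is\nu)|\le G
\qquad(y\in\mT^d\times J_2,\ |s|\le\kappa).
\end{equation}

\medskip
\noindent{\bf Step 5: propagation.}
Let $y\in K_1$, and take $S,S'$ as in \eqref{segments}. The entire function
$$
\lambda\mapsto e^{-i\lambda\nu\cdot\zeta_0}f(y+\lambda\nu)
$$
is bounded by $G$ on the rectangle $S+i[-\kappa,\kappa]$, and by
$Ge^{-c_0r}$ on $S'$. In the rectangle slit along $S'$, the harmonic measure
of $S'$ at $0$ is at least some $\theta=\theta(\kappa,\ell_1,\ell_2)>0$. The
two constants theorem gives $|f|\le Ge^{-\theta c_0r}$ on $K_1$. Also
$|f|\le G$ on $\mT^d\times J_1$, by \eqref{strip}. Applying \eqref{target} to
$f/(CG)$ and using \eqref{keep}, we obtain
$$
a_{z_0}\le r^d\exp\big(CN+C_2\eta r-c_1\theta c_0r\big).
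$$
Finally choose $\eta$ with $C_2\eta<c_1\theta c_0/2$. This proves the Claim,
and with it the proposition.
\end{proof}

\begin{proposition}\label{uniform}
There is a compact $K\subset\Omega$ such that, for every $J_0$, there are
$C>0$ and $\theta\in(0,1)$ with
$$
\|w\|_{J_0}\le e^{CN}\|w\|_K^\theta\|w\|_I^{1-\theta}
\qquad\text{for all }(M,N)\in\calF,\ w\in\mathfrak B_I(M).
$$
\end{proposition}

\begin{proof}
The partial Fourier sums of $w$ are finite solutions converging to $w$ in
$L^2$, so we may assume that $w$ is finite. Take $K'$ and $J$ from
Proposition~\ref{pointwise}, with $J$ enlarged to contain $J_0$ in its
interior. Apply that proposition and Lemma~\ref{cluster} to $w/\|w\|_I$. For
some $\theta\in(0,1)$ we get
$$
\sup_{t\in J_0}|w_k(t)|\le e^{CN}\|w\|_{K'}^\theta\|w\|_I^{1-\theta}
\qquad(k\in\mZ^d).
$$
Let $\psi$ be a smooth probability density on $\mT^d$, supported so close to
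$0$ that $K:=K'-(\operatorname{supp}\psi\times\{0\})\subset\Omega$. The finite
solution
$$
w^{(k)}(x,t)=\int\psi(x')e^{ik\cdot x'}w(x-x',t)\,dx'
$$
has the same $k$th Fourier coefficient as $w$. Parseval's identity in $x'$
gives $\sum_k\|w^{(k)}\|_{K'}^2\le C\|w\|_K^2$ and
$\sum_k\|w^{(k)}\|_I^2\le C\|w\|_I^2$. By H\"older's inequality,
$$
\|w\|_{J_0}^2\le e^{CN}\sum_k\|w^{(k)}\|_{K'}^{2\theta}
\|w^{(k)}\|_I^{2-2\theta}\le e^{CN}\|w\|_K^{2\theta}\|w\|_I^{2-2\theta}.
\qedhere
$$
\end{proof}

\subsection{Necessity}

We now construct exact solutions concentrated on a front. We use
Cartwright's theorem \cite[Chapter~2]{Hay}: if $F=\sum c_l\lambda^l$ is
holomorphic in the unit disc and takes no value more than $s$ times, then
$|F(\lambda)|\le C_s\max_{l\le s}|c_l|\,(1-|\lambda|)^{-2s}$.

\begin{proposition}\label{packets}
Let $(\Gamma,\bbv)$ be a flat of a family, with $\Gamma\ne0$ and with data
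$M_j,k_j,\sigma_j,r_j$. Let $K\subset\mT^d\times\mR$ be a compact set disjoint
from one of its fronts. Along a subsequence, there are finite solutions $w^j$
for $M_j$ such that
$$
\sup_K|w^j|\le e^{-cr_j},\qquad
\log\|w^j(\cdot,t)\|_{L^2(\mT^d)}=o(r_j),
$$
the latter uniformly for bounded $t$.
\end{proposition}

\begin{proof}
Choose a basis of $\mZ^d$ in which $\Gamma=\mZ^{d'}\times\{0\}$, and let a
prime denote the first $d'$ coordinates. If the front passes through
$(x_0,0)$, we look for solutions of the form
$$
e^{i(k_j\cdot x+\sigma_jt)}\,\tilde w(x'-x_0'-t\bbv',t).
$$
The systems for $\tilde w$ are autonomous and of bounded degree. This reduces
the proof to the case where $\Gamma=\mZ^d$, where $\bbv,k_j,\sigma_j$ vanish,
and where $K$ is disjoint from $\{x=0\}$. We pass to subsequences without
comment.

\smallskip
{\em A branch of the spectrum.}
Take $g_j,q_j$ from Lemma~\ref{algebra}. We may assume that $q_j(r_j\,\cdot)$
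and each irreducible factor of $g_j(r_j\,\cdot)$, normalized to have norm $1$,
converge. By \eqref{flat}, the product of the limits vanishes at $(\xi,0)$ for
all real $|\xi|<1$. So it is divisible by $\tau$. Hence there are irreducible
factors $f_j$ of $g_j(r_j\,\cdot)$ with
$$
f_j\to\tau^sf_*,\qquad s\ge1,\quad f_*(\xi,0)\not\equiv0 .
$$
The resultants of $f_j$ and $\partial_\tau f_j$ in $\tau$ are nonzero. After
normalization they converge to some $\Delta(\xi)\not\equiv0$. Choose a real
$\xi_0$ with $f_*(\xi_0,0)\Delta(\xi_0)\ne0$, and a small complex ball $U$
about it. For large $j$ and $\xi\in U$, the polynomial $f_j(\xi,\cdot)$ has
exactly $s$ roots in a small fixed disc about $0$. They are simple, and they
tend to $0$ uniformly. As $U$ is simply connected, we get holomorphic
functions $\tau_j\to0$ on $U$ with $f_j(\xi,\tau_j(\xi))=0$.

\smallskip
{\em A null vector.}
Modulo $f_j$, the matrix $M_j(ir_jz)$ has rank less than $n$. Cramer's rule
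gives a polynomial vector $E_j$ of bounded degree, not divisible by $f_j$,
with $M_j(ir_jz)E_j(z)\equiv0$ modulo $f_j$. Since $f_j$ is irreducible,
$e_j(\xi):=E_j(\xi,\tau_j(\xi))$ does not vanish identically. Normalize $e_j$
to have maximum modulus $1$ on the closed concentric ball $\frac14U$.

On a complex line through $\xi_0$, each component of $e_j$ is either constant
or, by B\'ezout's theorem, takes each value a bounded number of times. By
Cartwright's theorem the $e_j$ are uniformly bounded on $\frac12U$. So they
converge in its interior to a nonzero limit. This limit is nonzero at some
real point $\xi_1$. On a closed polydisc about $\xi_1$, of some radius
$\gamma>0$, the holomorphic amplitudes
$$
F_j(\xi,t):=e_j(\xi)\,e^{itr_j\tau_j(\xi)}
$$
then satisfy $\log|F_j|=o(r_j)$, uniformly for bounded $t$.

\smallskip
{\em The solution.}
Write $r=r_j$, and let $h_0$ be a lattice point nearest to $r\xi_1$. Define
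weights $m_h\ge0$, with sum $1$, by
$$
W(x)=\sum_hm_he^{ih\cdot x}
:=e^{ih_0\cdot x}\prod_{l=1}^d
\Big(\frac{1+e^{ix_l}}2\Big)^{\lfloor\gamma r/4\rfloor}.
$$
For large $j$, if $m_h\ne0$ then $h/r$ lies in the polydisc of radius
$\gamma/2$ about $\xi_1$. Put
$$
w^j(x,t)=\sum_hm_hF_j(h/r,t)e^{ih\cdot x}.
$$
This is a finite solution. Since $cr^{-d}\le\sum m_h^2\le1$, its $L^2$ norm is
as asserted. The Taylor expansion of $F_j$ about $\xi_1$ gives
$$
w^j=\sum_\alpha F_{j,\alpha}(t)\,W_\alpha(x),\qquad
W_\alpha:=\big({-ir^{-1}}\partial_x-\xi_1\big)^\alpha W,
$$
where $|F_{j,\alpha}|\le e^{o(r)}\gamma^{-|\alpha|}$ and
$|W_\alpha|\le(\gamma/2)^{|\alpha|}$.

On $K$, the product $\prod_l|\cos(x_l/2)|$ is bounded by a constant less than
$1$. Hence, for some $\epsilon>0$, we have
$|e^{-ir\xi_1\cdot x}W|\le Ce^{-cr}$ on the complex polydiscs of radius
$\epsilon$ about the points $x\in[-\pi,\pi]^d$ that occur in $K$. For
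$|\alpha|\le\epsilon\gamma r/2$, Cauchy's inequalities give
$$
|W_\alpha|\le Ce^{-cr}\Big(\frac{|\alpha|}{\epsilon r}\Big)^{|\alpha|}
\le Ce^{-cr}(\gamma/2)^{|\alpha|}\quad\text{on }K .
$$
Therefore
$|w^j|\le e^{o(r)}\big(e^{-cr}+\sum_{|\alpha|>\epsilon\gamma r/2}
2^{-|\alpha|}\big)$ on $K$, and this is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf (2) $\Rightarrow$ (1)}: Apply Proposition~\ref{uniform} to $\{(M,1)\}$.

\medskip
\noindent{\bf (1) $\Rightarrow$ (2)}: Let $K$ be as in \eqref{holder}. If some
$\Lambda_k$ is infinite, there is a polynomial vector $E\ne0$ with
$M(ik,\tau)E(\tau)=0$. Take a nonzero $\psi\in C_c^\infty(I)$ supported away
from the times that occur in $K$. Then $e^{ik\cdot x}E(d/dt)\psi$ is a nonzero
solution vanishing on $K$, which contradicts \eqref{holder}. So $M$ is
autonomous.

If a front misses $\Omega$, then its group $\Gamma$ is nonzero. Inserting the
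solutions of Proposition~\ref{packets} into \eqref{holder} gives
$1\le e^{-\theta cr_j+o(r_j)}$, which is impossible.
\end{proof}

\section{Proofs of the controllability results}

We pass to the adjoint system
$$
\frac{\partial\varphi}{\partial t}
+A^\dagger\Big(\frac{\partial}{\partial x}\Big)\varphi=0,
\qquad A^\dagger(ik)=A(ik)^*,
$$
solved backwards from $\varphi(T)\in(L^2(\mT^d))^n$. Its sets $\Lambda_k$ are
the complex conjugates of those of \eqref{evolution}, so it has the same
fronts. Well-posedness gives
\begin{equation}\label{monotone}
\|\varphi(s)\|\le C\|\varphi(t)\|\qquad(0\le s\le t\le T),
\end{equation}
with $C$ uniform for bounded $T$. For inputs supported in $K$,
\begin{equation}\label{pairing}
\langle w(T),\varphi(T)\rangle
=\langle w(0),\varphi(0)\rangle+\langle u,B^*\varphi\rangle_{L^2(K)} .
\end{equation}
We recall the standard duality. Let $\alpha,\epsilon\ge0$. Every $w(0)$ admits
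such an input with $\|u\|\le\alpha\|w(0)\|$ and $\|w(T)\|\le\epsilon\|w(0)\|$
if and only if
\begin{equation}\label{dual}
\|\varphi(0)\|\le\alpha\|B^*\varphi\|_K+\epsilon\|\varphi(T)\|
\qquad\text{for all }\varphi .
\end{equation}
Indeed, the first statement is an inclusion between two weakly compact convex
sets of final states. By \eqref{pairing}, the second compares their support
functions.

\begin{proof}[Proof of Theorem~\ref{control}]
Optimize \eqref{dual} in $\epsilon$, using \eqref{monotone}, and use Young's
inequality for the converse. We find that (1) holds if and only if, for some
compact $K\subset\Omega$, some $C$ and some $\theta\in(0,1)$,
\begin{equation}\label{interp}
\|\varphi(0)\|\le C\|B^*\varphi\|_K^\theta\,\|\varphi(T)\|^{1-\theta}
\qquad\text{for all }\varphi .
\end{equation}
If $B=I_n$, then \eqref{monotone} gives this for $K=\mT^d\times[T/3,2T/3]$.

\medskip
\noindent{\bf (1) $\Rightarrow$ (2)}: The first requirement is clear. If a
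front missed $\Omega$, then Proposition~\ref{packets}, applied to the adjoint
system, would contradict \eqref{interp}.

\medskip
\noindent{\bf (2) $\Rightarrow$ (1)}: By hypothesis, \eqref{interp} holds with
$\mT^d\times J$ in place of $K$, for some compact interval $J\subset(0,T)$.
The function $B^*\varphi$ solves the diagonal system with entries
$\det(\tau I_n+A^\dagger(\xi))$. This system is autonomous, and has the same
fronts as \eqref{evolution}. Theorem~\ref{main} and \eqref{monotone} give a
compact $K\subset\Omega$ with
$$
\|B^*\varphi\|_J\le C\|B^*\varphi\|_K^{\theta'}\|\varphi(T)\|^{1-\theta'}.
$$
Combining the two inequalities yields \eqref{interp}.

\medskip
\noindent{\bf (1) $\Leftrightarrow$ (3)}: For a reversible system,
$\|\varphi(T)\|$ is comparable to $\|\varphi(0)\|$. So \eqref{interp} is
equivalent to $\|\varphi(T)\|\le C\|B^*\varphi\|_K$. By \eqref{pairing}, this
says that the map $u\mapsto w(T)$, with $w(0)=0$, is onto.
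\end{proof}

\begin{proof}[Proof of Corollary~\ref{rational}]
The implication (2) $\Rightarrow$ (1) is trivial, and the last assertion
follows from Theorem~\ref{control}.

\medskip
\noindent{\bf (1) $\Rightarrow$ (3)}: Suppose that one of the sets in (3)
misses $\Omega$, and let $K\subset\Omega$ be compact. Take a smooth $\psi\ne0$
on $\mT^d$ that is invariant under $\Gamma^\perp$ and supported close to
$\Gamma^\perp$. Its frequencies lie in $\Gamma$. So
$$
\varphi=e^{i(k\cdot x+\overline{Q(k)}t)}\,\psi(x-x_0-t\bbv)
$$
solves the adjoint equation and vanishes on $K$. By \eqref{pairing}, the state
$w(0)=\varphi(0)$ cannot be steered close to $0$.

\medskip
\noindent{\bf (3) $\Rightarrow$ (2)}: Let $(\Gamma,\bbv)$ be a flat. On the
span of $\Gamma$, the polynomials
$$
\xi\mapsto r_j^{-1}\big(Q(k_j+r_j\xi)-\sigma_j\big)+\bbv\cdot\xi
$$
have bounded degree, and tend to $0$ uniformly on finer and finer grids in the
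unit ball. Hence their coefficients tend to $0$. It follows that
$Q(k_j+h)-Q(k_j)\to-\bbv\cdot h$ for each $h\in\Gamma$. The left side takes
values in a fixed lattice in $\mC$, and a polynomial of bounded degree on
$\Gamma$ is determined by finitely many values. So for large $j$, equality
holds for all $h\in\Gamma$. By (3) every front meets $\Omega$, and
Theorem~\ref{control} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
Consider the family
$$
\calF=\big\{\big(\tau I_n+TA^\dagger(\xi),\ T^{-\beta}\big):\ 0<T\le1\big\}.
$$
Its members are the adjoint system with a time interval of length $T$ rescaled
to length $1$. Their spectral sets are the complex conjugates of $T\Lambda_k$.

\medskip
\noindent{\bf (2) $\Rightarrow$ (1)}: Let $(\Gamma,\bbv)$ be a flat of
$\calF$, so that $r_jT_j^\beta\to\infty$. By \eqref{flat},
$$
\max_{h\in\Gamma,\ |h|\le r_j}\dist(\sigma_j/T_j,\Lambda_{k_j+h})
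=O(r_j/T_j)=o\big(r_j^{1+1/\beta}\big).
$$
Thus \eqref{spread} fails for $\Gamma$, and so every translate of
$\Gamma^\perp$ meets $\omega$. Hence every front of $\calF$ meets
$\omega\times(0,1)$. Apply Proposition~\ref{uniform}, undo the rescaling, and
use \eqref{monotone}. We obtain a compact $\omega_0\subset\omega$ and
$\theta\in(0,1)$ such that
$$
\|\varphi(a)\|\le e^{C\ell^{-\beta}}
\|\varphi\|_{\omega_0\times[0,T]}^\theta\,\|\varphi(a+\ell)\|^{1-\theta}
\qquad(0\le a<a+\ell\le T\le1).
$$
Choose $s\in(0,1)$ with $s^\beta>1-\theta$. Iterate this inequality over
consecutive intervals of lengths $\ell_j=(1-s)s^jT$, $j\ge0$. Since
$\|\varphi(t)\|$ is bounded on $[0,T]$, in the limit we get
$$
\|\varphi(0)\|\le\exp\Big(C\sum_{j\ge0}(1-\theta)^j\ell_j^{-\beta}\Big)
\|\varphi\|_{\omega_0\times[0,T]}
\le e^{C'T^{-\beta}}\|\varphi\|_{\omega_0\times[0,T]}.
$$
By \eqref{dual} with $\epsilon=0$, this is (1).

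\medskip
\noindent{\bf (1) $\Rightarrow$ (2)}: Suppose that $x_0+\Gamma^\perp$ misses
$\omega$, and that \eqref{spread} holds for no $c,r_0$. Then $\Gamma\ne0$, and
there are $k_j$, $\sigma_j$ and $r_j\to\infty$ for which the left side of
\eqref{spread} is $\epsilon_jr_j^{1+1/\beta}$ with $\epsilon_j\to0$. Choose
$\lambda_j\to\infty$ so slowly that $\lambda_j\epsilon_j\to0$ and
$T_j:=\lambda_jr_j^{-1/\beta}\le1$. Then $T_j^{-\beta}=o(r_j)$, and
$(\Gamma,0)$ is a flat of $\calF$ with data $T_j,k_j,T_j\sigma_j,r_j$.

By (1) and \eqref{dual}, the solutions of the $j$th rescaled system satisfy
$\|\varphi(0)\|\le e^{o(r_j)}\|\varphi\|_{\omega_0\times[0,1]}$. This
contradicts Proposition~\ref{packets} with $K=\omega_0\times[0,1]$.
\end{proof}

\end{document}
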